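\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{Cutoff and limit profiles for local exchanges of selections from multidimensional arrays}
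\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The exchangeable pair of Banerjee and Sordello for three dimensional arrays replaces two permutations $(\sigma,\pi)$ by $(\sigma\tau,\pi\tau^{-1})$, where $\tau$ is a random $3$-cycle. We show that the iterated move has total variation cutoff on pairs of even permutations at time $\frac13 n\log n$, with a Gumbel profile, and that it is mixed as soon as every index has been used. More generally, we fix a dimension $d$ and a random rule, not depending on $n$, for rearranging a bounded number of the selected cells. If the rule can separate every two coordinates, we find the cutoff time and the limit profile relative to the uniform law on the attainable signs, and we prove a hitting time theorem. The cutoff time is that of the slowest two dimensional projection.
\end{abstract}

\section{Selections and Mixing Times}

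Let $\{a_{i,j,k}\}$ be an $n\times n\times n$ array. Two permutations $\sigma,\pi\in S_n$ select from it the cells $(i,\sigma(i),\pi(i))$. Banerjee and Sordello \cite{BS} proved a Bernstein type inequality for the sum of the selected entries by the method of Chatterjee \cite{Cha}. Their exchangeable pair is the move
\begin{equation}\label{move}
(\sigma,\pi)\longmapsto(\sigma\tau,\pi\tau^{-1}),\qquad \tau\text{ a uniform $3$-cycle},
\end{equation}
which they apply once to a uniform selection. We ask how many times it must be applied in order to \emph{produce} a uniform selection. After $t$ independent moves from the identity one has
\[
\sigma_t=\tau_1\tau_2\cdots\tau_t\qquad\text{and}\qquad \pi_t^{-1}=\tau_t\cdots\tau_2\tau_1 ,
\]
so the question is when a random product becomes independent of the same product read backwards. With transpositions in place of $3$-cycles this would never happen. For $\sigma_t$ alone, which lives on the alternating group $\Alt_n$, Nestoridi and Olesker-Taylor \cite{NO} proved the following.

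\begin{theorem}[\cite{NO}]
Fix $\theta>0$ and let $t=\lfloor\frac n3\log(n/\theta)\rfloor$. Then, as $n\to\infty$,
\[
\tv\big(\sigma_t,\Unif(\Alt_n)\big)\longrightarrow \tv\big(\Poi(1+\theta),\Poi(1)\big).
\]
\end{theorem}

\noindent
We show that the pair mixes in the same window, with a different profile.

\begin{theorem}\label{thm:three}
Fix $\theta>0$ and let $t=\lfloor\frac n3\log(n/\theta)\rfloor$. Then, as $n\to\infty$,
\[
\tv\big((\sigma_t,\pi_t),\Unif(\Alt_n^2)\big)\longrightarrow 1-e^{-\theta}.
\]
If $T$ is the first time by which every index has appeared in one of the $3$-cycles, then $\tv((\sigma_T,\pi_T),\Unif(\Alt_n^2))=O(n^{-c})$ for some $c>0$.
\end{theorem}

This is a case of a theorem in any fixed dimension $d\ge2$, which is easiest to state in terms of cards. A \emph{card} is a pair $(a,i)\in[d]\times[n]$, with \emph{suit} $a$ and \emph{label} $i$. A \emph{selection} is a partition of the cards into $n$ \emph{hands}, each with one card of every suit. The hands are thus cells $(i,\pi_2(i),\dots,\pi_d(i))$ of a $d$ dimensional array. The \emph{sign} of the selection is $\eps=(\sgn\pi_2,\dots,\sgn\pi_d)$, and $U^\eps$ is the uniform law on selections of sign $\eps$.

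A \emph{rule} is a random element $g=(g_1,\dots,g_d)$ of $S_q^d$, where $q$ and the law of $g$ do not depend on $n$. In one step we draw distinct hands $H_1,\dots,H_q$ uniformly, and an independent copy of $g$. We then form $q$ new hands, the $u$th of which takes its card of suit $a$ from $H_{g_a(u)}$. Let $M_t$ be the selection after $t$ steps, starting from the hands $(i,\dots,i)$. For $A\subseteq[d]$ with $|A|\ge2$ put
\[
\kappa_A=\E\,\#\{v\in[q]:\ \text{the values }g_a^{-1}(v),\ a\in A,\text{ are not all equal}\},\qquad \kappa=\min_{|A|=2}\kappa_A .
\]
If $\kappa=0$, two of the suits are never separated and the chain cannot mix. Call $A$ \emph{rigid} if $\kappa_A=\kappa$. Let $\alpha$ be the number of maximal rigid sets of size two, and $\beta$ the number of larger maximal rigid sets.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and a rule with $\kappa>0$, and let $n\to\infty$.
\begin{enumerate}
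\item[(i)] Fix $\theta>0$ and let $t=\lfloor\frac n\kappa\log(n/\theta)\rfloor$. Let $U_t$ be the uniform law on the selections whose sign has positive probability at time $t$. Then, with $Z\sim\Poi(\alpha)$,
\[
\tv(M_t,U_t)\longrightarrow \E\Big(1-e^{-(\alpha+\beta)\theta}(1+\theta)^Z\Big)_+ .
\]
\item[(ii)] Let $T$ be the first time by which every two cards with the same label have been in different hands at least once. Then, for some $c>0$ depending on the rule,
\[
\tv\Big(M_T,\ \sum_\eps\P(M_T\text{ has sign }\eps)\,U^\eps\Big)=O(n^{-c}).
\]
\end{enumerate}
\end{theorem}

\noindent
The limit in (i) tends to $1$ as $\theta\to\infty$ and to $0$ as $\theta\to0$. So there is cutoff at $\frac n\kappa\log n$, the largest of the cutoff times of the projections on two suits. The move \eqref{move} is the rule $g=(\id,(123),(132))$. It has $\kappa=3$, $\alpha=0$ and $\beta=1$, and it preserves signs, so Theorem \ref{thm:three} follows.

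For $d=2$ our chains are conjugacy invariant walks on $S_n$, which are well understood, also for steps of unbounded support. Cutoff is due to Diaconis and Shahshahani \cite{DS} for transpositions, and was extended in \cite{BSZ,BSen,OTT}. Poisson profiles were found in \cite{Tey20,NO,Tey26}. Hitting time theorems were proved by Jain and Sawhney \cite{JS} for transpositions and by Shang, Shen, Zeng and Zhang \cite{SSZZ} for $k$-cycles. Cutoff is also known for rewiring the perfect matchings of a complete graph \cite{DH,OT}. These works rest on characters or on the evolution of the cycle type. Our contribution is the case $d\ge3$. There the step is in general invariant only under \emph{simultaneous} conjugation of the permutations, so that characters do not diagonalize the chain and cycle types do not determine its law. We know of no earlier cutoff theorem for \eqref{move}. A related result, in a different setting, is that of Gowers and Viola \cite{GV}: a bounded number of convolutions turns pairwise uniform laws on a fixed power of $\mathrm{SL}_2(\mathbb F)$, for a large finite field $\mathbb F$, into a nearly uniform law.

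\section{On the levels of functions of permutations}

From now on $n$ is large, and $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We use the Plancherel formula, the branching rule, Young's rule and the hook length formula \cite{Dia,Sag}. We also use the classical fact that the sum of all $3$-cycles of $S_m$ acts in the representation $\mu\vdash m$ as the scalar
\begin{equation}\label{content}
\sum_{(i,j)\in\mu}(j-i)^2-\binom m2 .
\end{equation}

Let $G=S_n^d$. For $f:G\to\mathbb R$ and $y\in G$ put $(f\cdot y)(x)=f(xy^{-1})$. Thus if $f$ is the law of $X$, then $f\cdot y$ is the law of $Xy$. The inner product of functions is any fixed positive multiple of the standard one. For $V\subseteq[n]$ with $|V|=m$, the irreducible representations of $G_V=S_V^d$ are indexed by $d$-tuples $\lambda=(\lambda^1,\dots,\lambda^d)$ of partitions of $m$.

\begin{definition}
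The \emph{level} of $\mu\vdash m$ is $\ell(\mu)=m-\max(\mu_1,\mu_1')$, where $\mu'$ is the transposed partition. The operator $N_V$ multiplies the $\lambda$-isotypic component of a function, for the above action of $G_V$, by $\sum_a\ell(\lambda^a)$.
\end{definition}

\noindent
The operator $N_V$ is self-adjoint, and its kernel consists of the functions invariant under $\Alt_V^d$. It commutes with translation by elements of $G_V$, and by elements that fix $V$ pointwise.

\begin{lemma}\label{lem:level}
Let $m=|V|\ge n/2$ and $0<z\le1$.
\begin{enumerate}
\item[(a)] If $\tau^{(a)}$ is a uniform $3$-cycle of $V$ in coordinate $a$ and the identity elsewhere, then
\[
\sum_a\E\|f-f\cdot\tau^{(a)}\|^2\ge \frac cn\,\langle f,N_Vf\rangle .
\]
\item[(b)] If $V'\subseteq V$, then $z^{N_V}\preceq z^{N_{V'}}$. If $J\subseteq V$ is a uniform subset of a given size $j\le q$, then
\[
\E z^{N_{V\setminus J}}\preceq z^{N_V}\big(1+Cz^{-dq}N_V/n\big).
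\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu\vdash m$ have level $\ell$. By symmetry assume $\mu_1\ge\mu_1'$. Number the boxes $0,\dots,m-1$ row by row. Box $k$ has content at most $k$ in absolute value, and each of the last $\ell$ boxes has content at most $m/2$ in absolute value. By \eqref{content}, the eigenvalue $\chi$ of the average of the $3$-cycles in $\mu$ satisfies
\[
1-\chi\ \ge\ \frac{3}{m(m-1)(m-2)}\sum_{k=m-\ell}^{m-1}\Big(k^2-\frac{m^2}4\Big)_+\ \ge\ \frac{c\,\ell}m .
\]
This gives (a) on each isotypic component.

(b) The operators $N_V$ and $N_{V'}$ commute, and deleting a box lowers the level by $0$ or $1$. The branching rule therefore gives the first claim. It also gives
\[
z^{N_{V\setminus J}}\preceq z^{N_V}\Big(1+z^{-dq}\sum_aD_{a,J}\Big),
\]
where $D_{a,J}$ projects on the components whose level in coordinate $a$ drops on restriction to $V\setminus J$. The average of $D_{a,J}$ over $J$ is central in the group algebra of the $a$th copy of $S_V$. On $\mu$ it acts as the proportion of standard tableaux of shape $\mu$ whose level drops when the $j$ largest entries are deleted.

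It remains to bound this proportion by $C\ell/m$, where $\ell=\ell(\mu)$. We may assume $\ell\le m/4$ and $\mu_1=m-\ell$. The level then does not drop if the deleted entries all lie in the first row. By the hook length formula, the largest entry lies there in a proportion at least $(\mu_1-\mu_2)/m\ge1-2\ell/m$ of the tableaux. Applying this $j$ times finishes the proof.
\end{proof}

\begin{remark}
The usual $\ell^2$ bound on total variation cannot give Theorem \ref{thm:three}, even if all eigenvalues are known. Take $t=\lfloor bn\log n\rfloor$ with $\frac13<b<\frac12$. Some index is unused with probability $(1+o(1))n^{1-3b}$, and it is then a common fixed point of $\sigma_t$ and $\pi_t$. A uniform pair has a common fixed point with probability at most $1/n$. Hence the $\chi^2$ distance is at least $n^{3-6b+o(1)}$, which tends to infinity.
\end{remark}

\section{Strategy of the Proof}

We first lift the chain to $G$. An element $x\in G$ places the card $(a,x_a(i))$ at \emph{seat} $i$, and the cards at one seat form a hand. For an injection $\iota:[q]\to[n]$, let $g^\iota\in G$ have coordinates equal to $\iota g_a\iota^{-1}$ on the image of $\iota$ and to the identity elsewhere. We identify $h\in S_n$ with $(h,\dots,h)$, so that $x\mapsto hx$ is a relabelling and $x\mapsto xh$ is a reseating. Let $X_0$ be uniform in $S_n$, and let $X_{s+1}=X_sg^\iota$, with a new copy of $g$ and a new uniform $\iota$ at each step. The hands of $X_s$ form the chain $M_s$. The law of $X_s$ is invariant under relabelling and reseating.

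Multiplying $g$ on the right by an independent uniform element of $S_q$ only renumbers the new hands. So we may assume that $\P(g_a\ne\id)>0$ for every $a$.

Choose $\Delta\in(0,\frac12]$ such that $\kappa_A\ge(1+\Delta)\kappa$ whenever $A$ is not rigid. Put $\gamma=\Delta/100$, $t_*=\frac n\kappa\log n$, and
\[
t_1=\lfloor0.9\,t_*\rfloor,\qquad t_2=\lfloor(0.9+\gamma)t_*\rfloor,\qquad t_3=\lfloor(1-\gamma)t_*\rfloor,\qquad w=n^{0.1+2\gamma}\le n^{0.11}.
\]
A quantity is \emph{negligible} if it is $O(n^{-c})$. Two laws are \emph{close} if their total variation distance is negligible.

The proof has three stages. At time $t_1$ we write the law, up to a negligible error, as a mixture of measures that fix fewer than $w$ seats and are well spread on the others. Symmetry forces these measures to have small components at every level. A contraction estimate with a poor constant is then enough to make the remaining cards uniform by time $t_2$. By time $t_3$ the only information left is which cards have never been separated. From there the theorem is a coupon collector computation.

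We will use four elementary facts.

\begin{itemize}
\item[(F1)] Cards with set of suits $A$ that share a hand are split in the next step with probability $\kappa_A/n$. Two given hands are both drawn with probability $O(n^{-2})$. Say that two cards \emph{meet} if a step brings them from different hands into one. Among $k$ given cards, some two meet within $2t_*$ steps with probability $O(k^2n^{-1}\log n)$.

\item[(F2)] If $A$ is rigid, a step that splits such cards separates every two of them. Indeed, separating a given two implies splitting the set, and both events have probability $\kappa/n$.

\item[(F3)] A \emph{pinning} $F$ prescribes the seats of some cards, at most $n/4$ in number. For $\zeta\in\{\pm1\}^d$, let $U_{F,\zeta}$ be uniform on the $x\in G$ that agree with $F$ and have $\sgn x_a=\zeta_a$ for all $a$. A right translate of $U_{F,\zeta}$ is a measure of the same kind, with the same pinned cards. So a walk started from $U_{F,\zeta}$ has such a law at every later time, conditionally on all its steps.

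\item[(F4)] Let $\cP$ be a family of disjoint sets of cards, each with distinct suits, containing $k\le n/4$ cards in total. Let $U^\eps[\cP]$ be $U^\eps$ conditioned on each member lying in a hand, with different members in different hands. If $F$ seats the members at different seats and $\eps_a=\zeta_1\zeta_a$, then the selection under $U_{F,\zeta}$ has law $U^\eps[\cP]$, because every admissible selection has $(n-|\cP|)!/2$ seatings. Under $U_{F,\zeta}$ the suits are independent, so an unpinned card shares a hand with any other given card with probability at most $2/n$. In particular, deleting the singletons from $\cP$ changes $U^\eps[\cP]$ by $O(k^2/n)$ in total variation.
\end{itemize}

Several of the tools have precedents. Exposing card trajectories one at a time is in the spirit of Morris \cite{Mor}. Lemma \ref{lem:dec} is a symmetric version of the decompositions into spread pieces in \cite{GPW,KZ}. Lemma \ref{lem:mass} plays the role of the level inequalities for global functions of Keevash and Lifshitz \cite{KL}, which Lifshitz and Marmor \cite{LM} applied to class functions; our proof uses no hypercontractivity. Lemma \ref{lem:contr} is a comparison argument as in \cite{DSC}. The aim of describing the law by what has not yet been touched is taken from \cite{JS}.

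\section{Proofs of the theorems}

\noindent
A \emph{cylinder on} $W\subseteq[n]$ is a set of the form $x_0G_{[n]\setminus W}$. It prescribes all $d$ cards at each seat of $W$. We begin by showing that large cylinders are unlikely at time $t_1$. The constant $\eta\in(0,1)$ will be chosen in the proof of Proposition \ref{prop:pinned}.

\begin{lemma}\label{lem:spread}
There is a measure $\mu'\le\P(X_{t_1}\in\cdot\,)$, invariant under relabelling and reseating, such that $1-\mu'(G)$ is negligible and $\mu'(\Lambda)\le n^{-(d-\eta)|W|}$ for every cylinder $\Lambda$ on a set $W$ with $|W|\ge w$.
\end{lemma}

\begin{proof}
In this proof only, we follow each step by an independent uniform reseating. This changes neither the law of $(M_s)$ nor that of $X_{t_1}$. Put $\delta=\eta/(9d)$ and $L=\lceil\delta^{-d}\log(1/\delta)\rceil$. The \emph{companions} of a card are the other cards in its hand. Call a card \emph{sociable} if there are $L$ times in $[1,t_1]$ at which its sets of companions are pairwise disjoint.

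Fix a card. Wait for a change of its companion in each of the other suits in turn, and repeat this round $L$ times. By (F1), the rounds are unfinished at time $t_1$ with probability at most $\P(\mathrm{Bin}(t_1,\kappa/n)<Ld)=n^{-0.9+o(1)}$. The expected number of former companions is $O(\log n)$, so the card meets one of them again with probability $O(n^{-1}\log^2n)$. If neither event occurs, the ends of the rounds show that the card is sociable. Let $\mathcal G$ be the event that at most $n^{0.1+\gamma}$ cards are not sociable. By Markov's inequality its complement has negligible probability. The measure $\mu'=\P(X_{t_1}\in\cdot\,,\mathcal G)$ has the required invariance.

Let $B$ be the set of the $k=d|W|$ cards prescribed by $\Lambda$, and fix an ordering of $B$. A seat is \emph{free} for $p\in B$ at time $s$ if it holds no earlier card of $B$. Call $p$ \emph{fresh} if, at some time in $[1,t_1]$, it is at a free seat and at least $\delta^dn/2$ seats are free. We claim that for each $B'\subseteq B$
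\begin{equation}\label{fresh}
\P(X_{t_1}\in\Lambda,\ \text{all cards of $B'$ are fresh})\le(\delta^dn/2)^{-|B'|}.
\end{equation}
Condition on the trajectories of the cards before $p$. This imposes one condition on $X_0$ and one on each increment $X_{s-1}^{-1}X_s$, so these variables remain independent. The conditional law of the $s$th increment is invariant under right multiplication by permutations of the seats that are free at time $s$. Such a multiplication does not affect whether $s$ is the first time witnessing that $p$ is fresh. Given that it is, the seat of $p$ at time $s$ is therefore uniform among the free seats, and independent of the later increments. These increments carry only one seat to the seat prescribed for $p$. So $p$ is fresh and ends at its prescribed seat with conditional probability at most $2/(\delta^dn)$. Successive conditioning gives \eqref{fresh}.

Now fix an outcome in $\mathcal G$. Give all $dn$ cards independent uniform marks in $[0,1]$, and order $B$ by increasing marks. Suppose that a sociable card has mark at most $1-\delta$. Then one of its $L$ disjoint sets of companions has all marks above $1-\delta$, except with probability $(1-\delta^d)^L\le\delta$. At each of the $L$ times, the number of hands with all marks above $1-\delta$ is $\mathrm{Bin}(n,\delta^d)$. So a sociable card of $B$ fails to be fresh with probability at most $2\delta+o(1)$. Since $n^{0.1+\gamma}=o(k)$, the expected number of cards of $B$ that are not fresh is at most $4\delta k$. Hence at least half of the orderings have $(1-8\delta)k$ or more fresh cards. Summing \eqref{fresh} over $B'$ and averaging over the ordering, we get
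\[
\mu'(\Lambda)\le2^{k+1}(\delta^dn/2)^{-(1-8\delta)k}\le n^{-(1-9\delta)k}.\qedhere
\]
\end{proof}

\noindent
Put $r=n^{2\eta}$. Call a probability measure $\nu$ on $G$ \emph{regular} if it is supported in a cylinder $\Lambda$ on a set $W$ with $|W|<w$, each $\sgn x_a$ is constant on its support, and
\begin{itemize}
\item[(R1)] $\nu(\Lambda')\le(r/n^d)^{|W'|}$ for every cylinder $\Lambda'$ on a set $W'$ disjoint from $W$;
\item[(R2)] $\nu(hxh')=\nu(x)$ for all $h,h'\in\Alt_n$ such that $h$ fixes the labels of the cards prescribed by $\Lambda$ and $h'$ fixes $W$ pointwise.
\end{itemize}

\begin{lemma}\label{lem:dec}
The law of $X_{t_1}$ is close to a mixture of regular measures.
\end{lemma}

\begin{proof}
Let $\rho$ be the restriction of $\mu'$ to one of the $2^d$ cosets of $\Alt_n^d$. It is invariant under even relabellings and reseatings. Suppose that $\rho(G)\ge1/n$. Choose a cylinder $\Lambda$, on a possibly empty set $W$, that maximizes $\rho(\Lambda)(n^d/r)^{|W|}$. The maximum is at least $1/n$, while $|W|\ge w$ would make it at most $n^{-\eta w}$. Thus $|W|<w$. The measure $\nu=\rho(\,\cdot\mid\Lambda)$ satisfies (R1) by maximality and (R2) by invariance.

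The average of $\nu$ over all even relabellings and reseatings is a mixture of regular measures, and its support lies in that of $\rho$. Subtract from $\rho$ the largest multiple of this average that leaves a nonnegative measure. The remainder is invariant, is at most $\mu'$, and has strictly smaller support. We repeat until the mass is below $1/n$.
\end{proof}

\noindent
The next goal is to bound the levels of a regular measure $\nu$. Put $V=[n]\setminus W$ and $m=|V|$, and normalize the norm by $\|f\|^2=(m!/2)^d\sum_xf(x)^2$.

\begin{lemma}\label{lem:mass}
Let $\nu_k$ be the component of $\nu$ in the eigenspace $N_V=k$. Then $\|\nu_0\|=1$, and $\|\nu_k\|^2\le(Cr^2)^k$ for $k\ge1$.
\end{lemma}

\begin{proof}
The function $\nu_0$ is the uniform law on a coset of $\Alt_V^d$, so it has norm $1$. Write $\Lambda=x_0G_V$, and let $\hat\nu(\lambda)$ be the Fourier transform of $y\mapsto\nu(x_0y)$ on $G_V$. The $\lambda$-component of $\nu$ has squared norm $2^{-d}\dim\lambda\,\|\hat\nu(\lambda)\|_{\HS}^2$. As the signs are constant on the support, transposing any $\lambda^a$ leaves this unchanged. Therefore
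\begin{equation}\label{planch}
\|\nu_k\|^2\le\sum_{k_1+\dots+k_d=k}\ \ \sum_{\lambda:\ \lambda^a_1=m-k_a\ \forall a}\dim\lambda\,\|\hat\nu(\lambda)\|_{\HS}^2 .
\end{equation}

Fix $k_1,\dots,k_d$, and assign the suit $a$ to $k_a$ of the positions $1,\dots,k$. Let $v$ range over the $k$-tuples of seats of $V$ in which entries of equal suit are distinct. Let $u$ range over the analogous tuples of labels of cards not prescribed by $\Lambda$. Let $K(u,v)$ be the $\nu$-probability that $x_a(v_j)=u_j$ for each position $j$, where $a$ is the suit of $j$. If $v$ involves $l\le k$ seats, this event is a union of at most $n^{dl-k}$ cylinders on those seats. So (R1) gives
\begin{equation}\label{sup}
0\le K(u,v)\le(r/n)^k .
\end{equation}

After the two kinds of tuples are identified through $x_0$, the matrix $K$ is the Fourier transform of $\nu$ at the permutation representation on tuples. Let $\Pi$ be the projection on the orthogonal complement of all functions that ignore at least one entry. By Young's rule, each $\lambda$ in the inner sum of \eqref{planch} occurs in the range of $\Pi$ with multiplicity $\prod_a\dim\bar\lambda^a$, where the bar deletes the first row. Also $\dim\lambda^a\le\binom m{k_a}\dim\bar\lambda^a$. The inner sum is thus at most $\prod_a\binom m{k_a}\|\Pi K\Pi\|_{\HS}^2$. These products of binomial coefficients add up to $\binom{dm}k\le(edn/k)^k$, so it suffices to show that
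\begin{equation}\label{top}
\|\Pi K\Pi\|_{\HS}^2\le(256\,r^2k/n)^k .
\end{equation}

For $k\ge n/2$ this follows from \eqref{sup}, since $K$ has at most $n^{2k}$ entries. Let $k<n/2$. Call a label \emph{special} if it belongs to a card prescribed by $\Lambda$. There are at most $dw\le\sqrt n$ special labels, and no seat of $V$ counts as special. Call an entry of a tuple \emph{lonely} if it is not special and differs from all other entries of that tuple.

For each of the $2k$ entries of $(u,v)$, let $R_j$ be the operation on matrices that replaces this entry of the argument by a lonely value. For matrices with the invariance given by (R2), the result does not depend on the value chosen, since two choices differ by a $3$-cycle of values that are not special and not used by the other entries. The $R_j$ preserve this invariance and commute. Put $K'=\prod_{j=1}^{2k}(1-R_j)K$. Every term of the expansion other than $K$ ignores some entry, so $\Pi K'\Pi=\Pi K\Pi$. Moreover $|K'|\le4^k(r/n)^k$, and $K'(u,v)=0$ whenever $u$ or $v$ has a lonely entry.

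To count the tuples with no lonely entry, choose the positions of the special entries and of the first occurrences of the other values. This can be done in at most $4^k$ ways. If there are $s$ special entries, there are $l\le(k-s)/2$ first occurrences, and the tuple can be filled in at most $n^{s/2}n^lk^{k-s-l}\le(nk)^{k/2}$ ways. Hence $\|K'\|_{\HS}^2\le16^k(r/n)^{2k}\cdot16^k(nk)^k$, which proves \eqref{top}.
\end{proof}

\noindent
We now show that a step contracts the levels. For $V\subseteq[n]$, let $P_{g,V}f$ be the average of $f\cdot g^\iota$ over the injections $\iota$ into $V$.

\begin{lemma}\label{lem:contr}
There is $c_0>0$, depending only on the rule, such that for $|V|\ge n/2$ and all $f$
\[
\E_g\|P_{g,V}f\|^2\le\langle f,(1-c_0N_V/n)f\rangle .
\]
\end{lemma}

\begin{proof}
Put $b=\max(q,5)$. Let $\Gamma\subseteq\Alt_b^d$ be generated by the elements $g^\iota(g^{\iota'})^{-1}$, where $g$ is in the support of the rule and $\iota,\iota'$ are injections into $[b]$. We claim that $\Gamma=\Alt_b^d$.

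The group $\Gamma$ is normalized by the diagonal copy of $S_b$. Its projection on a coordinate $a$ is therefore normal. It is nontrivial because $g_a\neq\id$ for some $g$, so it equals $\Alt_b$. Suppose that the projection on two coordinates $a,a'$ is not $\Alt_b^2$. By Goursat's lemma it is the graph of an automorphism. This automorphism commutes with all inner automorphisms, so it is the identity. Then $(g_{a'}^{-1}g_a)^\iota$ does not depend on $\iota$. This forces $g_a=g_{a'}$ for all $g$ in the support, contrary to $\kappa>0$.

We finish as in Ribet's lemma. For each $a'\ne a$, the elements of $\Gamma$ that are trivial at $a'$ take all values at $a$. Iterated commutators of such elements, one for each $a'$, are trivial outside $a$. They generate the $a$th factor because $\Alt_b$ is perfect. The claim follows.

Now put
\[
\mathcal D=\|f\|^2-\E_g\|P_{g,V}f\|^2=\E_{g,\iota}\|f\cdot g^\iota-P_{g,V}f\|^2 .
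\]
Embed $[b]$ in $V$ by a uniform injection. For each generator $y=g^\iota(g^{\iota'})^{-1}$, both $\iota$ and $\iota'$ become uniform injections into $V$. The triangle inequality through $P_{g,V}f$ then gives $\E\|f-f\cdot y\|^2\le C\mathcal D$. A $3$-cycle in one coordinate is a word of bounded length in the generators, and $y\mapsto\|f-f\cdot y\|$ is subadditive. Hence $\E\|f-f\cdot\tau^{(a)}\|^2\le C\mathcal D$ for each $a$, and Lemma \ref{lem:level}(a) applies.
\end{proof}

\begin{proposition}\label{prop:pinned}
The law of $X_{t_2}$ is close to a mixture of measures $U_{F,\zeta}$ with at most $dw$ pinned cards.
\end{proposition}

\begin{proof}
Decrease $c_0$ if necessary so that $\eta:=c_0\gamma/(10\kappa)$ is less than $1/(10dq)$. For $t_1\le s\le t_2$ put $z_s=\exp(-c_0(t_2-s)/(2n))$. Then $z_{t_1}=n^{-5\eta+o(1)}$ and $z_s^{-dq}\le\sqrt n$.

By Lemma \ref{lem:dec} we may start the walk at time $t_1$ from a regular measure $\nu$. Let $B$ be the set of cards prescribed by its cylinder, and let $V_s$ be the set of seats holding no card of $B$ at time $s$. At each step we reveal $g$ and whether $\iota$ maps into $V_s$. If it does not, we also reveal $\iota$. This information determines the seats $F_s$ of $B$ and the signs $\zeta_s$. Let $f_s$ be the conditional law of $X_s$. In the two cases we have $f_{s+1}=P_{g,V_s}f_s$ and $f_{s+1}=f_s\cdot g^\iota$ respectively. Keep the normalization of the norm fixed as in Lemma \ref{lem:mass}, and define
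\[
Q_s=\langle f_s,z_s^{N_{V_s}}f_s\rangle .
\]
By that lemma, $Q_{t_1}\le1+\sum_{k\ge1}(Cr^2z_{t_1})^k\le1+n^{-\eta+o(1)}$.

We show that $Q_s$ is a supermartingale. Write $V=V_s$, $N=N_V$, $f=f_s$ and $z=z_{s+1}$. Given that $\iota$ maps into $V$, we have $V_{s+1}=V$. Lemma \ref{lem:contr}, applied to $z^{N/2}f$, then bounds the mean of $Q_{s+1}$ by $\langle f,z^N(1-c_0N/n)f\rangle$.

The other case has probability $p\le qdw/n$. In that case put $J=V\cap\iota([q])$, which is uniform given its size. We have $V_{s+1}\supseteq V\setminus J$, and $g^\iota$ fixes $V\setminus J$ pointwise. So the first part of Lemma \ref{lem:level}(b) gives $Q_{s+1}\le\langle f,z^{N_{V\setminus J}}f\rangle$. By the second part, the conditional mean of $Q_{s+1}$ over both cases is at most
\[
\Big\langle f,z^N\Big(1-\big[(1-p)c_0-Cp\sqrt n\,\big]\frac Nn\Big)f\Big\rangle\le\big\langle f,z^Ne^{-c_0N/(2n)}f\big\rangle=Q_s ,
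\]
where we used $p\sqrt n\to0$.

Since $z_{t_2}=1$, we obtain $\E\|f_{t_2}\|^2\le1+n^{-\eta+o(1)}$. The support of $U_{F_{t_2},\zeta_{t_2}}$ contains that of $f_{t_2}$, and its size is the normalizing constant of the norm. By the Cauchy--Schwarz inequality, $4\,\tv(f_{t_2},U_{F_{t_2},\zeta_{t_2}})^2\le\|f_{t_2}\|^2-1$. Taking expectations finishes the proof.
\end{proof}

\noindent
These pinnings came from an abstract decomposition, and we must now identify the part of them that matters. The \emph{clusters} at time $t$ are the classes, of size at least two, of the relation ``in the same hand at all times $0,\dots,t$''. Let $\cC_t$ be the family of clusters, so that $T$ is the first time at which $\cC_t$ is empty. Call a family of sets of cards \emph{simple} if each member has a single label and a maximal rigid set of suits, and different members have different labels.

\begin{proposition}\label{prop:clusters}
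The law of $(M_{t_3},\cC_{t_3})$ is close to a mixture of laws $U^\eps[\cC]\otimes\delta_{\cC}$ with $\cC$ simple.
\end{proposition}

\begin{proof}
Let $\cC'$ consist of the classes, of size at least two, of the relation ``same label, and in the same hand at all times in $[t_2,t_3]$''. Two cards sharing a hand at time $t_2$ stay together until $t_3$ with probability $O(n^{-0.1+2\gamma})$. By (F1), the expected number of meetings before $t_2$ between cards with equal labels is $O(\log n)$. So $\cC'=\cC_{t_3}$ except with negligible probability. When equality holds, (F2) gives the following property.
\begin{itemize}
\item[(0)] If two cards of a member of $\cC'$ have suits in a rigid set $A$, then the member contains all cards with their label and a suit in $A$.
\end{itemize}
Both $(M_{t_3},\cC')$ and (0) depend only on the walk from time $t_2$ onwards. We may therefore replace the law of $X_{t_2}$ by the mixture of Proposition \ref{prop:pinned}, and (0) still fails with negligible probability.

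Let $B$ be the set of pinned cards. Partition $B$ by hands at time $t_3$, and let $\cP$ be the family of classes of size at least two. Given $(F,\zeta)$, each of the following fails with negligible probability.
\begin{itemize}
\item[(1)] No two cards of $B$ meet during $[t_2,t_3]$.
\item[(2)] All cards of $\cC'$ belong to $B$.
\item[(3)] Each member of $\cP$ has a rigid set of suits, and different members share no label.
\end{itemize}
For (1) use (F1). For (2), note that by (F4) the expected number of pairs with equal labels, not contained in $B$, that share a hand at time $t_2$ is $O(1)$. Each stays together with negligible probability.

For (3), let $B_0$ consist of the pinned cards of one hand at time $t_2$, or of two hands whose pinned cards share a label. There are $O(w)$ nonempty sets of this kind. Call the partition of $B_0$ by hands \emph{unstable} if it has two classes of size at least two, or one whose set of suits is not rigid. If (1) holds and (3) fails, some $B_0$ is unstable at time $t_3$. In the absence of meetings the partition changes at most $2d$ times, and by (F2) it can be unstable at the end only if it was so throughout. By (F1), an unstable partition changes in a step with probability between $(1+\Delta)\kappa/n$ and $C/n$. Summing over $B_0$ and over the times of the changes, we obtain the bound
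\[
Cw(\log n)^{2d}\,n^{-(1+\Delta)(0.1-2\gamma)}\le n^{-5\gamma+o(1)} .
\]

Assume (0)--(3). A member of $\cP$ with a repeated label contains a member of $\cC'$. Applying (0) to a maximal rigid set containing its suits, we see that the two members coincide and have exactly those suits. Let $\cP_0$ be the family of members of $\cP$ with a single label, and let $\cP_1=\cP\setminus\cP_0$. We have shown that $\cC'=\cP_0$ and that $\cP$ is \emph{good}, in the sense that $\cP_0$ is simple and the labels of the cards of $\cP_1$ are distinct and do not occur in $\cP_0$.

The family $\cP$ is determined by $F$ and the steps. By (F3) and (F4), the law of $(M_{t_3},\cC_{t_3})$ is thus close to a mixture of laws $U^\eps[\cP]\otimes\delta_{\cP_0}$, with $\cP$ good and containing at most $dw$ cards. The true law is invariant under relabelling, so we may average the mixture over relabellings. It remains to show that the average of $U^\eps[\cP_0\cup h\cP_1]$, over the $h$ fixing the labels of $\cP_0$, is close to $U^\eps[\cP_0]$.

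The density of this average with respect to $U^\eps[\cP_0]$ is $Y/\E Y$. Here $Y(M)$ counts the ways to give the cards of $\cP_1$ distinct labels, not occurring in $\cP_0$, so that the members of the resulting family lie in different hands of $M$. Such a labelling is determined by the hands that contain the $j=|\cP_1|$ members, so $Y\le n^j$. Conversely, choose these hands one at a time. It is enough to avoid the $D(M)$ hands with a repeated label and the $O(w)$ hands containing a label already used. Hence $Y\ge n^j(1-j(D+Cw)/n)$. By (F4), $\E D=O(w)$ under $U^\eps[\cP_0]$. The density is therefore at most $1+O(w^2/n)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a maximal rigid set $A$, count the labels whose cards with suits in $A$ stay together until $t_3$. The mean of this count is $n(1-\kappa/n)^{t_3}\sim n^\gamma$. Two given labels both contribute with probability $(1-2\kappa/n+O(n^{-2}))^{t_3}$, so the variance is $O(n^\gamma)$. By Chebyshev's inequality the count is $(1+o(1))n^\gamma$ except with negligible probability.

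The pair $(M_t,\cC_t)$ is a Markov chain. By Proposition \ref{prop:clusters} we may start it at time $t_3$ from $U^\eps[\cC]\otimes\delta_\cC$, where $\cC$ is simple and has $(1+o(1))n^\gamma$ members of each type $A$. Realize $U^\eps[\cC]$ by a measure $U_{F,\zeta}$ that pins the cards of $\cC$. The later clusters $\cC_t$, the signs $\eps_t$ and the time $T$ are then functions of the steps. Except with negligible probability, $T\le2t_*$ and no pinned cards meet by time $2t_*$. On this event, (F3) and (F4) give
\begin{equation}\label{final}
\tv\big(\P(M_t\in\cdot\mid\text{steps}),\,U^{\eps_t}[\cC_t]\big)=O(n^{2\gamma-1})\qquad\text{for all }t_3\le t\le2t_* .
\end{equation}
Taking $t=T$ proves (ii).

Now let $t=\lfloor\frac n\kappa\log(n/\theta)\rfloor$. Until pinned cards meet, the clusters lie in different hands. By (F1) and (F2), the set of clusters destroyed in a step is within $O(n^{2\gamma-2})$, in total variation, of the set obtained by destroying each independently with probability $\kappa/n$. These errors have a negligible sum, and $(1-\kappa/n)^{t-t_3}\sim\theta n^{-\gamma}$. So the numbers $j_A$ of clusters of each type at time $t$ converge to independent $\Poi(\theta)$ variables.

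To treat the sign, condition on the times and the outcomes of the steps that draw a hand containing a pinned card. These determine $\cC_t$. The rules used in the other steps remain independent copies of $g$, and their number tends to infinity in probability. A step multiplies the sign by $(\sgn g_1g_a)_{a\ge2}$. A long product of independent copies of this vector is asymptotically uniform on a coset of the group generated by the ratios of its possible values. Hence $\eps_t$ is asymptotically independent of $\cC_t$ and uniform on the signs attainable at time $t$.

By \eqref{final} and invariance under relabelling, it remains to find, for fixed counts $(j_A)$, the density with respect to $U^\eps$ of the average of $U^\eps[\cC]$ over relabellings. Under $U^\eps$, a bounded number of given disjoint sets $B_1,B_2,\dots$, each with distinct suits, each lie in a hand with probability $(1+o(1))n^{-\sum(|B_i|-1)}$. The same holds if the hands are required to be different. This has two consequences. First, with probability $1-O(1/n)$, the pairs of equally labelled cards that share a hand all have different labels and lie in different hands. Second, if $Z_A$ is the number of such pairs with suits $A$, then the $Z_A$ converge to independent $\Poi(1)$ variables, by the method of factorial moments.

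On the event in the first statement, the density is $0$ if $j_A>0$ for some $A$ with $|A|\ge3$. Otherwise it is $(1+o(1))\prod_A j_A!\binom{Z_A}{j_A}$, the product being over the $\alpha$ maximal rigid pairs. We average over the counts, noting that large counts contribute arbitrarily little in $L^1$. Up to an error $o(1)$ in $L^1$, the density of $M_t$ with respect to $U_t$ converges in distribution under $U_t$ to
\[
e^{-\beta\theta}\prod_A\sum_{j\ge0}e^{-\theta}\theta^j\binom{Z_A}j=e^{-(\alpha+\beta)\theta}(1+\theta)^Z,\qquad Z=\sum_AZ_A\sim\Poi(\alpha).
\]
The total variation distance is the mean of the bounded function $(1-\text{density})_+$, and (i) follows.
\end{proof}

\section{Conclusion and Further Questions}

Theorem \ref{thm:main} reduces the mixing of a fixed local rule with $\kappa>0$ to the computation of $\kappa$, $\alpha$ and $\beta$. We give three examples.
\begin{itemize}
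\item For $d\ge3$, Banerjee and Sordello \cite{BS} suggest drawing $d$ indices and rotating them by $j$ places in the $j$th permutation. With a common direction of rotation, this is the rule $g_a=\tau^{a-1}$ for a $d$-cycle $\tau$. Here $\kappa=d$, $\alpha=0$ and $\beta=1$. The cutoff is at $\frac nd\log n$ and the profile is $1-e^{-\theta}$.
\item If $q\ge2$ hands are dealt again uniformly, then $\kappa=q-1$, $\alpha=\binom d2$ and $\beta=0$. The cutoff time $\frac n{q-1}\log n$ does not depend on $d$, and the profile is $\tv(\Poi(\alpha(1+\theta)),\Poi(\alpha))$.
\item The rule $(\id,(123),(132),(456))$ has $\kappa=3$ and $\alpha=\beta=1$, so both kinds of cluster appear in its profile.
\end{itemize}

Our proof requires $d$ and the rule to be fixed, in particular in Lemma \ref{lem:contr}. It would be interesting to know how fast they may grow with $n$ before the two dimensional projections cease to determine the mixing time. We have also made no attempt to find the best exponent in Theorem \ref{thm:main}(ii).

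\end{document}
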